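\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^*}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\vol}{\operatorname{vol}}
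\newcommand{\polylog}{\operatorname{polylog}}

\title{A Sharp Step-Size Threshold for Learning Sparse Functions\\ with Deep Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep convolutional network (CNN) with downsampling represents a sparse function of $d$ inputs with $\cO(\log d)$ parameters, so its empirical risk minimizer needs only $\polylog(d)$ samples. We ask whether gradient training achieves this. For a single-channel CNN of depth $\log_2 d$, with unit-norm filters and one even polynomial activation at the output, we show that multi-pass SGD on $n$ Gaussian samples has a sharp threshold at step size $n^{-1/2}$. Above the threshold, SGD learns from $d^{\alpha}$ samples in polynomial time for every $\alpha>0$, and we find the exact exponent of the learning time. It also learns from $\polylog(d)$ samples, in $d^{(1/2+o(1))\log_2\log_2 d}$ steps. Below the threshold, SGD and full-batch gradient descent learn nothing in any polynomial number of steps, even from $d^{1.41}$ samples and with arbitrarily small inverse-polynomial round-off. Thus the same CNN is exponentially more sample-efficient than a fully-connected network, or polynomially less so, depending on the step size. Finally, for multichannel ReLU CNNs, we prove that gradient descent with injected noise learns all sparse Lipschitz functions in polynomial time from the optimal $\cO(\log d)$ samples.
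\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) usually need fewer samples than fully-connected networks (FCNs) on vision tasks, and a basic goal of theory is to say why.

\cite{Ng04,LZA21} showed that stochastic gradient descent (SGD) on an FCN is equivariant under rotations, which forces $\Omega(d)$ or even $\Omega(d^2)$ samples on simple tasks in dimension $d$. Wang and Wu \cite{WW23} brought depth into this picture. They observed that a CNN with stride $2$ and depth $\log_2 d$ can route any coordinate to its output by following the binary digits of its index. They deduced that sparse functions can be learned from $\widetilde\cO(\log^2 d)$ samples, and they separated CNNs from both locally-connected networks and FCNs.

The two sides of that comparison concern different learners. The lower bounds are for gradient methods, whereas the upper bounds are for a global minimizer of a nonconvex objective. Separations in which the CNN is also trained by gradient descent (GD) are known for shallow networks \cite{LZA21,LKW+24}. For the polylogarithmic guarantee of deep CNNs, the evidence in \cite{WW23} is an experiment. We study whether, and at what cost, gradient training attains this guarantee.

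\subsection{Our Results}

Our sharp results concern the coordinate-selecting network of \cite[Lemma 4.2]{WW23}: one channel, $\log_2 d$ convolutional layers, and here a polynomial activation at the output. All filters have unit norm and are trained together from a random initialization. Table \ref{tab} lists the outcome for one target.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Learner & Samples & Steps\\
\hline
FCN, any rotation-equivariant method (known) & $\Omega(d)$ & any number\\
CNN, GD or SGD with small steps & fails with $d^{1.41}$ & any polynomial\\
CNN, SGD with step size $d^{-0.317}$ & $d^{0.64}$ & at most $d^{1.42}$\\
CNN, SGD with step size $d^{-\gamma}$, $0<\gamma<2$ & $\widetilde\cO(d^{2\gamma})$ & $d^{2\gamma+I(\gamma/2)+o(1)}$\\
CNN, SGD with step size $1/\polylog(d)$ & $\polylog(d)$ & $d^{(1/2+o(1))\log_2\log_2 d}$\\
\hline
\end{tabular}
\caption{Learning $x_1^2$ from noisy Gaussian samples. The function $I$ is given in \eqref{eq:I}.}
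\label{tab}
\end{table}

{\bf Large steps learn, in a time that we determine.}
If the step size exceeds $n^{-1/2}$ by a polylogarithmic factor, multi-pass SGD on $n$ samples learns the target (Theorem \ref{thm:large}). It needs no regularizer, schedule, or injected noise. We prove matching upper and lower bounds on the exponent of its learning time.

{\bf Small steps fail, however long one trains.}
If the step size is polynomially below $n^{-1/2}$, or if full gradients are used, the network stays uncorrelated with the target for any polynomial number of steps (Theorem \ref{thm:small}). This holds for all $n$ from $\polylog(d)$ up to $d^{1.41}$. By comparison, a fully-connected neuron learns $x_1^2$ from $\widetilde\cO(d)$ samples, by online SGD \cite{BGJ21} or, with noiseless labels, by GD \cite{CCFM19}. The ranking suggested by symmetry and parameter counting can therefore be reversed.

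{\bf Multichannel ReLU networks.}
For the full architecture of \cite{WW23}, noisy GD learns every sparse Lipschitz function, under every input distribution on $[0,1]^d$, from $\cO(\log d)$ samples in polynomial time (Theorem \ref{thm:relu}). At fixed sparsity and accuracy, this makes their guarantee algorithmic and closes the gap between $\widetilde\cO(\log^2d)$ and $\Omega(\log d)$.

\paragraph*{Technical contribution.}
Lower bounds for gradient methods usually assume enough gradient noise to hide the signal, or allow only a limited amount of computation. Theorem \ref{thm:small} allows noise far below the signal and any polynomial number of passes. Its main ingredient is geometric: when the labels carry no signal, the empirical loss has no long, nearly flat valley (Proposition \ref{prop:valley}). As a result, an entire run depends on the inputs essentially only through $d^{o(1)}$ linear projections.

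\paragraph*{Related work.} Appendix \ref{app:related} compares our results with earlier ones and credits the tools we use.

\subsection{Notations}

We write $L=\log_2d\in\mathbb N$, and all limits are as $d\to\infty$. ``W.h.p.'' means with probability $1-o(1)$. The symbol $\Os(\cdot)$ hides a fixed power of $L$. Constants may depend on the activation and on the level of label noise. We use $|\cdot|$ for the Euclidean norm, $\hE$ for the average over the training set, and $\vol$ for the uniform probability measure on $(\RR/2\pi\mathbb Z)^L$. A point $\theta$ is \emph{$\varepsilon$-critical} for $F$ if $|\nabla F(\theta)|\le\varepsilon$, and $F(\theta)$ is then an \emph{$\varepsilon$-critical value}.

\section{Preliminaries}

The training set consists of $n$ independent pairs $(\bx_i,y_i)$, where $\bx_i\sim P$, $y_i=h^*(\bx_i)+\xi_i$, and $\xi_i\sim\cN(0,\sigma^2)$ with $\sigma>0$ fixed. Except in Section \ref{sec:relu}, $P=\cN(0,I_d)$ and $n\le d^{\cO(1)}$.

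\subsection{Network Architecture}

Consider $L$ linear convolutional layers with one channel, filter size $2$, stride $2$, and no bias. Layer $l$ has the filter $\bw(\theta_l)=(\cos\theta_l,\sin\theta_l)$. With an activation $\phi$ at the output, the network computes
\[
h_\theta(\bx)=\phi(\langle W(\theta),\bx\rangle),\qquad W(\theta)=\bw(\theta_L)\otimes\cdots\otimes\bw(\theta_1)\in\mathbb S^{d-1}.
\]
We assume that $\phi$ is a nonconstant even polynomial, such as $\phi(z)=z^2$. Let $c_j$ be its coefficients in the orthonormal Hermite basis. The \emph{information exponent} $k\ge2$ is the least $j\ge1$ with $c_j\neq0$ \cite{BGJ21}.

\paragraph*{Targets.}
The target is $h^*=h_{\theta^*}$ for an arbitrary $\theta^*$. Examples are $\phi(x_i)$ for any $i$, the long-range function $\phi((x_1+x_{d/2+1})/\sqrt2)$, and the dense function $\phi(d^{-1/2}\sum_ix_i)$. Define the \emph{overlap} $m$ and the function $R$ by
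\[
m(\theta)=\langle W(\theta),W(\theta^*)\rangle=\prod_{l=1}^L\cos(\theta_l-\theta_l^*),\qquad R(m)=\sum_jc_j^2m^j.
\]
Then $\|h_\theta-h^*\|_{L^2(P)}^2=2(R(1)-R(m(\theta)))$. So the risk tends to zero exactly when $|m|\to1$, and the network is uncorrelated with the target when $m\to0$.

\subsection{Learning Algorithm}

Let $\ell_i(\theta)=\frac12(h_\theta(\bx_i)-y_i)^2$ and $\hL=\frac1n\sum_i\ell_i$. Starting from a uniformly random $\theta^0$, we run
\begin{equation}\label{eq:sgd}
\theta^{t+1}=\theta^t-\frac\eta B\sum_{i\in S_t}\nabla\ell_i(\theta^t)+\zeta^t .
\end{equation}
For SGD, $S_t$ consists of $B$ independent uniform indices. For GD, $S_t=\{1,\dots,n\}$ and $B=n$. The independent vectors $\zeta^t$ model round-off: they are uniform on $[-\tau,\tau]^L$, where $0\le\tau\le\eta^3/d$.

A shift of all the angles acts on $W$ by an orthogonal map, which preserves $P$. Hence the law of $(\theta^t-\theta^*)_{t\ge0}$ does not depend on $\theta^*$. In proofs we may take $\theta^*$ to be zero or uniformly random.

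\section{Efficient Learning with Large Steps}

For $a>0$ define
\begin{equation}\label{eq:I}
I(a)=\sup_{q\ge0}\left\{-qa-\log_2\frac{\Gamma(\frac{q+1}2)}{\sqrt\pi\,\Gamma(\frac q2+1)}\right\}.
\end{equation}
The ratio is the $q$-th absolute moment of the cosine of a uniform angle. A random network has overlap $d^{-1+o(1)}$. By Cram\'er's theorem, $\vol\{|m|\ge d^{-a}\}=d^{-I(a)+o(1)}$ for $a\in(0,1)$, and $I$ is positive and continuous there.

\begin{theorem}[Learning time of SGD]\label{thm:large}
There is a constant $C$ with the following property. Let $B=1$ and $n\ge L^C\eta^{-2}$, and suppose that one of these two cases holds:
\begin{enumerate}
\item[(a)] $\eta=d^{-\gamma}$ for a constant $\gamma\in(0,k)$, in which case set $T_*=d^{\,2\gamma+I(\gamma/k)}$;
\item[(b)] $\eta=L^{-c}$ for a constant $c\ge C$, in which case set $T_*=d^{\frac12\log_2L}$.
\end{enumerate}
Then for every fixed $\epsilon>0$, w.h.p.,
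\[
\max_{t\le T_*^{1-\epsilon}}|m(\theta^t)|=o(1)
\qquad\text{and}\qquad
\min_{T_*^{1+\epsilon}\le t\le\exp(L^{3/2})}|m(\theta^t)|\ge1-\frac3L .
\]
\end{theorem}

The proof is in Appendix \ref{app:large}. The value $\tau=0$ is allowed here.

\paragraph*{Proof idea.}
SGD behaves like a diffusion at temperature $\eta$. Sampling error makes the loss rough at scale $n^{-1/2}$, which is too small to affect this diffusion. The signal has size $|m|^k$, and it too is invisible until $|m|^k\approx\eta$. Up to that moment the filters move like independent Brownian motions, and they forget their past every $\Os(\eta^{-2})$ steps. So SGD performs a random search for the set $\{|m|^k\ge\eta\}$ and then descends to the target. The search takes polynomial time because weight sharing and downsampling leave only $\log_2d$ parameters.

\paragraph*{The tradeoff between samples and time.}
As $a\to0$ we have $I(a)=\frac12\log_2(1/a)+\cO(1)$. Thus $d^{\alpha}$ samples suffice with $d^{\frac12\log_2(k/\alpha)+\cO(1)}$ steps for $\alpha\in(0,1)$. By Legendre duality, the fastest step size has time exponent
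\[
\min_\gamma\{2\gamma+I(\gamma/k)\}=\log_2\frac{4^k}{\binom{2k}k}=\frac12\log_2(\pi k)+\cO(1/k).
\]
This grows only logarithmically in $k$, whereas online SGD on a fully-connected neuron has exponent $k-1$ \cite{BGJ21}. For $k=2$ the minimum is $\log_2(8/3)\approx1.415$, attained at $\gamma=2-\frac7{6\ln2}\approx0.317$.

\section{Failure of Learning with Small Steps}

Let $\alpha_*=\log_2(8/3)$.

\begin{theorem}[Lower bound for GD and SGD]\label{thm:small}
There is a constant $C$ such that the following holds for all constants $c,K>0$. Let $L^C\le n\le d^{\alpha_*-c}$, $\eta\le1$, and $\tau\ge d^{-K}$. Run GD, or run SGD with $\eta/B\le n^{-1/2}d^{-c}$. Then w.h.p.,
\[
\max_{t\le d^K}|m(\theta^t)|\le d^{-1/3}.
\]
\end{theorem}

The proof is in Appendix \ref{app:small}. Since $K$ is arbitrary, the round-off can be far below the population gradient at initialization, which has size $d^{-k+o(1)}$. The two theorems together locate the threshold.

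\begin{corollary}[Sharp threshold]
Let $n=\lceil d^\alpha\rceil$ with $0<\alpha<\alpha_*$. Let $B=1$, $\eta=d^{-\gamma}$ with $\gamma>0$, and $\tau=d^{-K}$ with $K\ge3\gamma+1$. If $\gamma<\alpha/2$, then w.h.p.\ SGD learns $h^*$ at time $d^{2\gamma+I(\gamma/k)+o(1)}$. If $\gamma>\alpha/2$, then w.h.p.\ its overlap stays $o(1)$ for any given polynomial number of steps.
\end{corollary}

\paragraph*{Proof idea.}
Write $y_i=\phi(g_i)+\xi_i$ with $g_i=\langle W(\theta^*),\bx_i\rangle$. In the \emph{null model}, the $g_i$ are instead standard Gaussians independent of the inputs and of $\theta^*$. The population loss is then constant, and $\nabla\hL=n^{-1/2}\nabla F$ for
\[
F(\theta)=\sqrt n\,(\hE-\EE)\left[\tfrac12h_\theta(\bx)^2-y\,h_\theta(\bx)\right].
\]
Fix the two scales
\[
\rho=\exp(-L^{0.01}),\qquad \delta=\exp(-L^{0.98}).
\]
Both are $d^{-o(1)}$ and smaller than any power of $1/L$.

\begin{proposition}[No flat valleys]\label{prop:valley}
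In the null model with $n\ge L^5$, w.h.p.\ both of the following hold.
\begin{enumerate}
\item[(i)] No continuous path of $\delta$-critical points of $F$ joins two points at distance $11\rho$.
\item[(ii)] For every $\varepsilon\in[1/d,\delta]$ and every ball of radius $20\rho$, the $\varepsilon$-critical values of $F$ on the ball have Lebesgue measure at most $\varepsilon\exp(L^{0.9})$.
\end{enumerate}
\end{proposition}

It follows that a run with small steps loses height of order $\delta^3$ whenever it moves by $15\rho$. Since $|F|=\Os(1)$, the whole run is covered by $d^{o(1)}$ small balls. On each ball, $W(\theta)$ lies superpolynomially close to a subspace of dimension $d^{o(1)}$. So the run can be simulated by a \emph{$Q$-query algorithm} with $Q=d^{o(1)}$. Such an algorithm sees the labels, adaptively chooses at most $Q$ vectors $\bv$, and receives $(\langle\bv,\bx_i\rangle)_{i\le n}$ for each. The next lemma shows that it cannot notice the signal.

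\begin{lemma}\label{lem:query}
Let $\theta^*$ be uniform, $n\le d^{\alpha_*-c}$, and $Q=d^{o(1)}$. Let $\mathcal E$ be an event determined by the run of a $Q$-query algorithm, and suppose that it holds w.h.p.\ in the null model. Then in the true model, w.h.p., $\mathcal E$ holds and the projection of $W(\theta^*)$ onto the span of the queries has norm at most $d^{-2/5}$.
\end{lemma}

\begin{remark}\label{rem:odd}
For a nonconstant polynomial $\phi$ that is not even, Theorem \ref{thm:small} holds with $\alpha_*$ replaced by $1$ (Appendix \ref{app:query}). This includes a linear CNN learning a coordinate $x_i$.
\end{remark}

\section{Multichannel ReLU Networks}\label{sec:relu}

Now let $h_\theta$ be the CNN of \cite{WW23} with $L$ ReLU layers, filter size and stride $2$, $C$ channels per layer, and biases. We take its output layer to be affine. It has $p=\cO(C^2L)$ unconstrained parameters. Let $\bar h_\theta$ be $h_\theta$ clipped to $[-1,1]$, and let $\hL(\theta)=\hE(\bar h_\theta(\bx)-y)^2$. We run noisy GD with weight decay:
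\begin{equation}\label{eq:langevin}
\theta^{t+1}=\theta^t-\eta\left(\beta\nabla\hL(\theta^t)+\theta^t\right)+\sqrt{2\eta}\,\zeta^t,
\qquad \theta^0,\zeta^0,\zeta^1,\ldots\overset{\text{iid}}\sim\cN(0,I_p).
\end{equation}

\begin{theorem}[Optimal sample complexity in polynomial time]\label{thm:relu}
For all $s\in\mathbb N$ and $\epsilon>0$, there are constants $C,A_1,\dots,A_4$ such that the following holds for large $d$. Let $P$ be any distribution on $[0,1]^d$. Let $h^*(\bx)=g(x_{i_1},\dots,x_{i_s})$, where $g$ is $1$-Lipschitz and $|g|\le1$. With $n=\lceil A_1\log d\rceil$, $\beta=A_2\log d$, $\eta=d^{-A_3}$, and $T=\lceil d^{A_4}\rceil$,
\[
\EE\|\bar h_{\theta^T}-h^*\|_{L^2(P)}^2\le\epsilon .
\]
\end{theorem}

The proof is in Appendix \ref{app:relu}. The order $\log d$ is necessary by Fano's inequality. Our constants depend on $s$ and $\epsilon$ much less favorably than those of \cite[Theorem 4.6]{WW23}.

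\paragraph*{The role of multichanneling.}
In a linear channel the errors of the layers accumulate, so an accurate network needs filters of precision $L^{-1/2}$. This is the source of the $\log_2L$ in Theorem \ref{thm:large}(b). With several channels a coordinate can be stored as a list of bits, and ReLU restores those bits at every layer. Constant precision then suffices, so accurate networks have Gaussian measure $d^{-\cO(1)}$. As before, the algorithm succeeds by searching.

\section{Conclusion}

Gradient training can attain the polylogarithmic sample complexity of deep CNNs on sparse functions. In the single-channel model, whether it does so depends on the noise of SGD exceeding the sampling error of the loss, and we have determined the running time when it does.

Several cases remain open. We do not treat the boundary $\gamma=\alpha/2$, and we do not claim that $\alpha_*$ is the exact sample exponent of GD. Theorem \ref{thm:small} needs nonzero round-off, and Theorem \ref{thm:large} needs an even activation. For multichannel ReLU networks we have only an upper bound, and it uses injected noise. All our results are asymptotic in $d$.

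\appendix

\section{Related Works}\label{app:related}

\paragraph*{Training CNNs.}
\cite{LZA21,LKW+24} prove separations for shallow CNNs trained by GD. \cite{WPDK26} give matching bounds on the gain of SGD from symmetry in multi-index models. \cite{DRT26} study the convergence of gradient flow for deep linear CNNs. These works do not address sparse targets at depth $\log_2d$. To our knowledge, no earlier result shows that gradient training attains, or fails to attain, the polylogarithmic guarantee of \cite{WW23}.

\paragraph*{Noise and step size.}
Benefits of large steps or of gradient noise are known for designed distributions \cite{LWM19}, for diagonal networks with added label noise \cite{HWLM21}, and in convex optimization \cite{AKL21}. Reusing samples helps a fully-connected network, down to about $d$ samples \cite{LOSW24}. The split into a search phase and a descent phase is from \cite{BGJ21}. In our model the search is governed by large deviations of the overlap, and not by its initial value.

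\paragraph*{Lower bounds for gradient methods.}
Statistical query arguments \cite{AB22} require coarse gradients. At fine precision, GD on suitable models can emulate any learner \cite{AKM+21}, so a lower bound must use the architecture. Memory and query bounds \cite{Sha14,SER18} become vacuous after enough passes. Lemma \ref{lem:query} is a bound of the latter type, and Proposition \ref{prop:valley} is what removes the limit on passes. For related rough landscapes, see \cite{BGJ20,SBC+19}.

\paragraph*{Langevin dynamics.}
The proof of Theorem \ref{thm:relu} follows the scheme of \cite{RRT17} and uses a PAC-Bayes bound \cite{Cat07}. Signal restoration goes back to \cite{vN56}. That random weights can hit a robust circuit when few parameters are shared is used in \cite{GKKZ22}.

\section{Technical Background}

\subsection{Uniform Estimates}

The losses, $F$, and their derivatives are trigonometric polynomials in $\cO(L)$ angles, of bounded degree in each. For any such $f$, Bernstein's inequalities give
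\begin{equation}\label{eq:bernstein}
\|\partial_lf\|_\infty=\cO(\|f\|_\infty),\qquad |f(\theta+\mathrm i\vartheta)|\le e^{\cO(\|\vartheta\|_1)}\|f\|_\infty .
\end{equation}
So a bound on $\|f\|_\infty$ controls all derivatives of fixed order, also in a complex neighborhood. We use this without further comment.

\begin{lemma}\label{lem:uniform}
Let $f$ be a fixed polynomial in $g$, $\xi$, and at most three linear forms $\langle W(\theta^{(j)}),\bx\rangle$. In both the true and the null model, w.h.p.\ and uniformly in the angles,
\[
\max_i|f(\bx_i,g_i,\xi_i)|=\Os(1),\qquad |(\hE-\EE)f|=\Os(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bernstein}, each supremum is at most twice the maximum over a grid of $L^{\cO(L)}$ points. At a fixed point, $f$ and $\sqrt n(\hE-\EE)f$ are Gaussian polynomials of bounded degree and bounded second moment. By hypercontractivity they are $\Os(1)$ except with probability $e^{-L^2}$. Take a union bound.
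\end{proof}

For $S\subset\{1,\dots,L\}$, let $\partial_S=\prod_{l\in S}\partial_l$. Set $J=\lceil L^{0.05}\rceil$.

\begin{lemma}\label{lem:isometry}
Let $n\ge L^5$. W.h.p., every functional $\cD f=\sum_{j\le J}\sum_{1\le|S|\le2}a_{j,S}\,\partial_Sf(\theta^{(j)})$ with $|a|=1$ satisfies
\[
\hE(\cD h)^2\ge\tfrac12c_k^2\,|\cD(W^{\otimes k})|^2-e^{-L}.
\]
Here $\cD$ acts on the variable $\theta$ of $h_\theta(\bx)$.
\end{lemma}
\begin{proof}
Orthogonality of Hermite polynomials gives $\EE(\cD h)^2\ge c_k^2|\cD(W^{\otimes k})|^2$. Hypercontractivity gives $\EE(\cD h)^4=\cO((\EE(\cD h)^2)^2)$. By the lower-tail inequality for nonnegative variables, $\hE(\cD h)^2\ge\frac12\EE(\cD h)^2$ except with probability $e^{-\Omega(n)}$. By Lemma \ref{lem:uniform}, both sides are $\Os(1)$-Lipschitz in the at most $L^3$ parameters of $\cD$. Take a union bound over a net of mesh $e^{-2L}$, which has $e^{\cO(L^4)}$ points.
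\end{proof}

\subsection{Two Cited Results}

\begin{lemma}[\cite{APS+17}]\label{lem:wegner}
Let $A$ be a fixed symmetric $L\times L$ matrix, and let $V$ be a GOE matrix with off-diagonal variance $1$. The expected number of eigenvalues of $A+V$ in an interval of length $w$ is $\cO(w\sqrt L)$, uniformly in $A$.
\end{lemma}

\begin{lemma}[Quantitative Sard theorem]\label{lem:sard}
The $\varepsilon$-critical values, on the unit ball of $\RR^r$, of a polynomial of degree at most $D\ge2$ form at most $D^{\cO(r)}$ intervals of total length at most $\varepsilon D^{\cO(r)}$. The implied constants are absolute.
\end{lemma}

This is due to Yomdin \cite{Yom83}. The explicit bound on the length is in \cite{DK21}, and the number of intervals is bounded by the Milnor--Thom theorem \cite{Mil64}.

\section{Large Steps: Proof of Theorem \ref{thm:large}}\label{app:large}

Take $\theta^*=0$, and fix a training set satisfying Lemma \ref{lem:uniform} for the loss and for products of two of its first derivatives. Let
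\[
\kappa=\eta+(\eta\sqrt n)^{-1}\le2L^{-C/2},\qquad r_+=L^{C_1}\eta^{1/k},\qquad r_-=L^{-C_2}\eta^{1/k}.
\]
The constants $C_1,C_2$ are chosen below, and $C$ is chosen last. Thus $\kappa$ and $r_+$ may be assumed smaller than any power of $1/L$ that arises.

\subsection{One Step of SGD}

Let $\Sigma(\theta)=\EE[\nabla\ell\,\nabla\ell^\top]$. We have $\partial_l\ell=(\phi(z)-y)\phi'(z)z_l$, where $z=\langle W,\bx\rangle$ and the $z_l=\langle\partial_lW,\bx\rangle$ are independent standard Gaussians. Their covariances with $g$ are $m$ and $\partial_lm$. By Wick's formula, $\Sigma_{ll'}$ is a fixed polynomial in these covariances. The label noise alone contributes $\sigma^2\EE[\phi'(z)^2]I$. Hence there are constants $v,v_0>0$ with
\begin{equation}\label{eq:sigma}
\Sigma=vI+\Os(|m|+|\nabla m|),\qquad \Sigma\succeq v_0I .
\end{equation}
The increment $D=\theta^{t+1}-\theta^t$ satisfies
\[
|D|=\Os(\eta),\qquad \EE_tD=\eta R'(m)\nabla m+\Os(\kappa\eta^2),\qquad \EE_tDD^\top=\eta^2\Sigma+\Os(\kappa\eta^2),
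\]
where $\EE_t$ conditions on $\theta^t$. Let $f>0$ have derivatives up to order three bounded by $Mf$, for a fixed power $M$ of $L$. Taylor's theorem gives
\begin{equation}\label{eq:step}
\EE_tf(\theta^{t+1})-f=\eta R'(m)\nabla m\cdot\nabla f+\tfrac12\eta^2\langle\Sigma,\nabla^2f\rangle+\Os(M\kappa\eta^2f).
\end{equation}

Our test functions come from the heat equation. For a periodic set $E$ and $s\ge s_0:=L^{-10}$, let
\[
\Phi_s(\theta)=\PP(\theta+\sqrt sZ\in E)+e^{-L^2},\qquad Z\sim\cN(0,I_L).
\]
A derivative of order $j$ equals $s^{-j/2}\EE[\mathbf 1_E(\theta+\sqrt sZ)H(Z)]$ for a Hermite polynomial $H$. Splitting according to whether $\|Z\|_\infty\le3L$ shows that derivatives up to order four are $\Os(\Phi_s)$. In particular,
\begin{equation}\label{eq:heat}
\Phi_{s+v\eta^2}=\Phi_s+\tfrac12v\eta^2\Delta\Phi_s+\Os(\eta^4\Phi_s).
\end{equation}
For $s\ge L$, the heat kernel on the torus has density $1+o(1)$, so $\Phi_s=(1+o(1))\vol(E)+e^{-L^2}$ everywhere. Put $t_0=\lceil L/(v\eta^2)\rceil$.

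\subsection{The Search Phase}

\begin{lemma}\label{lem:search}
From any starting point, SGD reaches $\{|m|\ge r_+\}$ within $t_0$ steps with probability at least $L^{-\cO(1)}\vol\{|m|\ge2r_+\}$.
\end{lemma}
\begin{proof}
Take $E=\{|m|\ge2r_+\}\cap\{\min_l|\cos\theta_l|\ge L^{-2}\}$. Both events are increasing in each $|\cos\theta_l|$, so Harris's inequality gives $\vol(E)\ge\frac12\vol\{|m|\ge2r_+\}$. Also, $E$ contains the cube $\|\theta\|_\infty\le L^{-1/2}$, so
\begin{equation}\label{eq:cube}
\vol(E)\ge(\pi\sqrt L)^{-L}.
\end{equation}
A point with $|m|<r_+$ is at $\ell_\infty$-distance at least $L^{-3}/2$ from $E$, so $\Phi_{s_0}\le2e^{-L^2}$ there.

Let $f_s=(1+\Lambda m^2)\Phi_s$, where $\Lambda$ is a power of $L$. Reflected Brownian motion on $[0,\pi/2]$ is stochastically monotone, so $f_s$ is nondecreasing in each $|\cos\theta_l|$. Since $\phi$ is even, $mR'(m)\ge0$, and $R'(m)\partial_lm=-mR'(m)\tan\theta_l$ has the sign of $\partial_l|\cos\theta_l|$. Hence the first term of \eqref{eq:step} is nonnegative for $f=f_s$.

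Let $X_t=f_{s_t}(\theta^t)$ with $s_t=s_0+v\eta^2(t_0-t)$. While $|m|<r_+$, equations \eqref{eq:sigma}--\eqref{eq:heat} give
\[
\EE_tX_{t+1}-X_t\ge\eta^2\Phi_{s_{t+1}}\Big(\Lambda v_0|\nabla m|^2-\Os(|\nabla m|)-\Os(\Lambda(r_++\kappa))\Big).
\]
The first two terms in the bracket sum to at least $-\Os(1/\Lambda)$. Choose $\Lambda$ large and then $C$ large, so that $\EE_tX_{t+1}\ge(1-\eta^2/L^2)X_t$.

Stop at time $t_0$ or on reaching $\{|m|\ge r_+\}$. The stopped value has expectation at least $X_0/2\ge\vol(E)/4$. It is at most $2(1+\Lambda)$ if the set is reached, and at most $4e^{-L^2}$ otherwise. By \eqref{eq:cube} the second case contributes negligibly, which proves the lemma.
\end{proof}

\subsection{The Descent Phase}

\begin{lemma}\label{lem:descent}
From any point with $|m|\ge r_+$, w.h.p.\ SGD has $|m|\ge1-3/L$ at all times between $L^5\eta^{-2}$ and $\exp(L^{3/2})$.
\end{lemma}
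\begin{proof}
Let $U=\ln|m|$ and $A=|\nabla U|$, so that $A^2=\sum_l\tan^2\theta_l$. From $m^{-2}=\prod_l(1+\tan^2\theta_l)$ we get $2|U|\le A^2\le m^{-2}$. In the band $r_+/2\le|m|\le e^{-1/L}$, this gives $A^2\ge2/L$ and $\eta A\le2\sqrt\eta$. There the increment of $U$ is
\[
\Delta U=\sum_l\ln(\cos D_l-\tan\theta_l\sin D_l)=\nabla U\cdot D+\Os(\eta^2A^2).
\]
Thus $|\Delta U|=\Os(\eta A)$. Since $mR'(m)\ge c_k^2|m|^k$, also
\[
\EE_t\Delta U\ge\big(c_k^2\,\eta|m|^k-\Os(\eta^2)\big)A^2 .
\]
Let $q=L^3$. For large $C_1$ we obtain, throughout the band,
\[
\EE_te^{-q\Delta U}\le1-q\,\EE_t\Delta U+q^2\,\EE_t(\Delta U)^2\le1-\eta^2 .
\]
So $e^{-qU}(1-\eta^2)^{-t}$ is a supermartingale until SGD leaves the band.

From $|m|\ge r_+\ge1/d$, the probability of leaving at the bottom is at most $2^{-q}$. The probability of staying in the band for $L^5\eta^{-2}$ steps is at most $d^qe^{-L^5}$. Every later entry into the band from above has $U\ge-2/L$. It reaches $U\le-3/L$ before leaving at the top with probability at most $e^{-q/L}=e^{-L^2}$. A union bound over at most $\exp(L^{3/2})$ entries finishes the proof.
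\end{proof}

\subsection{A Lower Bound on the Search Time}

Let $\bar m=\prod_l(\cos^2\theta_l+L^{-2})^{1/2}$. Then $|m|\le\bar m$, $|\partial_lm|\le L\bar m$, and $|\partial_l\ln\bar m|\le L$.

\begin{lemma}\label{lem:slow}
The probability that $\bar m(\theta^t)\ge r_-$ for some $t\le T$ is at most
$\Os(1+\eta^2T)\big(\vol\{\bar m\ge r_-/4\}+e^{-L^2}\big)$.
\end{lemma}
\begin{proof}
Modify the chain on $\{\bar m\ge r_-\}$ so that there its coordinates take independent steps $\pm\eta\sqrt v$. This does not change the hitting time. Outside that set, $|R'(m)\nabla m|=\Os(r_-^k)=\Os(L^{-kC_2}\eta)$ and $\Sigma=vI+\Os(r_-)$.

Take $E=\{\bar m\ge r_-/4\}$. For large $C_2$, equations \eqref{eq:step} and \eqref{eq:heat} give, at every state of the modified chain,
\[
\EE_t\Phi_s(\theta^{t+1})\le(1+\eta^2/L^2)\,\Phi_{s+v\eta^2}(\theta^t).
\]
Iterate this over the last $\min(t,t_0)$ steps, using that $\theta^0$ is uniform if $t<t_0$. We get $\EE\Phi_{s_0}(\theta^t)\le4(\vol(E)+e^{-L^2})$ for all $t$. Since $\Phi_{s_0}\ge1/2$ on $\{\bar m\ge r_-/2\}$, the chain is in this set at any given time with probability at most $8(\vol(E)+e^{-L^2})$.

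Observe the chain every $\lceil\eta^{-2}L^{-C_3}\rceil$ steps. Its mean square displacement over that many steps is $\Os(L^{-C_3})$. So for large $C_3$, after hitting $\{\bar m\ge r_-\}$ it has $\bar m\ge r_-/2$ at the next observation with probability at least $1/2$. Sum over the observations.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:large}.}
Repeating Lemma \ref{lem:search} and then applying Lemma \ref{lem:descent}, w.h.p.\ the target is learned by time $\Os(\eta^{-2})/\vol\{|m|\ge2r_+\}$. In case (a) the volume is $d^{-I(\gamma/k)+o(1)}$ by Cram\'er's theorem. In case (b) it is at least $L^{-(1/2+o(1))L}$ by \eqref{eq:cube}, and $L^{L/2}=T_*$. This proves the second claim.

For the first claim, Markov's inequality gives, for a uniform angle $\vartheta$,
\[
\vol\{\bar m\ge r_-/4\}\le(4/r_-)^q\big(\EE(\cos^2\vartheta+L^{-2})^{q/2}\big)^L .
\]
In case (a), optimizing over constant $q$ gives $d^{-I(\gamma/k)+o(1)}$. In case (b), take $q=L/\ln L$. The first factor is then $e^{\cO(L)}$. The expectation is at most $\EE\exp(\frac q2(L^{-2}-\sin^2\vartheta))=\cO(q^{-1/2})$, so the volume is at most $L^{-(1/2-o(1))L}$. In both cases Lemma \ref{lem:slow} shows that w.h.p.\ $|m|<r_-$ up to time $T_*^{1-\epsilon}$. \qed

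\section{Small Steps: Proof of Theorem \ref{thm:small}}\label{app:small}

\subsection{Proof of Proposition \ref{prop:valley}}

Fix the inputs and the $g_i$, with Lemmas \ref{lem:uniform} and \ref{lem:isometry} in force. Then $F$ is a fixed function minus
\[
G_\xi(\theta)=n^{-1/2}\sum_i\xi_i\,h_\theta(\bx_i),\qquad\text{where }\ \|G_\xi\|_\infty=\Os(|\xi|).
\]
Let $\omega=\exp(-L^{0.1})$. Write $\xi=\xi'+\omega\xi''$ with independent $\xi'\sim\cN(0,(\sigma^2-\omega^2)I_n)$ and $\xi''\sim\cN(0,I_n)$, so that $F=F'-\omega G_{\xi''}$. By Lemma \ref{lem:uniform}, w.h.p.\ $\|F'\|_\infty=\Os(1)$ and $\xi''$ lies in the convex set $\mathcal C=\{\xi'':\|G_{\xi''}\|_\infty\le L^{C_0}\}$, for a constant $C_0$. We work on these events.

At a fixed point, the tensors $\partial_S(W^{\otimes k})$ are orthogonal, with squared norms $k^{|S|}$. By Lemma \ref{lem:isometry}, the gradient and the off-diagonal Hessian entries of $F$ have joint covariance at least $b_0^2I$, for a constant $b_0>0$. Therefore, in law,
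\begin{equation}\label{eq:jet}
(\nabla F,\nabla^2F)=b_0(Z,\Gamma)+\text{an independent term}.
\end{equation}
Here $Z\sim\cN(0,I_L)$, and $\Gamma$ is an independent symmetric matrix with zero diagonal and independent standard Gaussian entries above it. The same holds for $F'$.

\medskip\noindent\underline{\em Step I: The Hessian has few small eigenvalues.}
We claim that w.h.p., at every $\theta$, the matrix $\nabla^2F'$ has $\cO(L^{0.8})$ eigenvalues in $[-1,1]$.

Let $\psi(t)=(1-|t|L^{-0.3})_+$. By the Hoffman--Wielandt inequality, $H\mapsto\operatorname{tr}\psi(H)$ is $L^{0.2}$-Lipschitz in Frobenius norm. Adding a Gaussian diagonal to $\Gamma$ thus changes its mean by $\cO(L^{0.7})$. By Lemma \ref{lem:wegner}, $\EE\operatorname{tr}\psi(A+b_0\Gamma)=\cO(L^{0.8})$ for every fixed $A$. By \eqref{eq:jet} and Gaussian concentration, at a fixed point there are $\cO(L^{0.8})$ eigenvalues in $[-2,2]$, except with probability $\exp(-\Omega(L^{1.2}))$. A union bound over a grid of $L^{\cO(L)}$ points and Weyl's inequality give the claim.

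\medskip\noindent\underline{\em Step II: Nearby critical points differ in many coordinates.}
Let $\chi=L^{-C_4}$ with $C_4$ large. We claim that w.h.p., at every $\chi$-critical point of $F$, we have $|\nabla^2F\,\bb|\ge\chi$ for all unit vectors $\bb$ with at most $2J$ nonzero entries.

For fixed $(\theta,\bb)$, apply \eqref{eq:jet} to the gradient and to the rows outside the support of $\bb$. The probability that $|\nabla F|\le2\chi$ and $|\nabla^2F\,\bb|\le2\chi$ is at most $(\cO(\chi))^{2L-2J}$. A sufficiently fine net of pairs $(\theta,\bb)$ has $L^{\cO(L)}\chi^{-L-2J}$ elements. The product is $o(1)$ for large $C_4$, which proves the claim.

Call two points \emph{spread} if they are within distance $5\rho$ and differ by at least $\rho^2$ in at least $2J$ coordinates. Then any two $\Os(\delta)$-critical points at distance $s\in[\rho/J,5\rho]$ are spread. Indeed, their difference $\bv$ satisfies $|\nabla^2F\,\bv|=\Os(\delta+s^2)=\Os(\rho^2)$. If they were not spread, $\bv$ would be within $\sqrt L\rho^2$ of a vector with at most $2J$ nonzero entries. The claim would then give $|\nabla^2F\,\bv|\ge\chi s-\Os(\rho^2)$, a contradiction.

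Next, let $\theta^{(1)},\dots,\theta^{(J)}$ be pairwise spread. We claim that
\begin{equation}\label{eq:onto}
\xi\mapsto(\nabla G_\xi(\theta^{(j)}))_{j\le J}\ \text{ is onto, with least singular value at least }\lambda:=\rho^{6J}.
\end{equation}
Take $\cD f=\sum_{j,l}a_{j,l}\partial_lf(\theta^{(j)})$ with $|a|=1$, and pick $(j,l)$ with $|a_{j,l}|\ge(JL)^{-1/2}$. For each $j'\ne j$, choose two coordinates in which $\theta^{(j')}$ and $\theta^{(j)}$ differ by at least $\rho^2$. We can make all the chosen coordinates distinct and different from $l$.

Start from the function $\prod_i\cos^k(\theta_i-\theta_i^{(j)})$. In coordinate $l$, replace one cosine by $\sin(\theta_l-\theta_l^{(j)})$. In each coordinate $i$ chosen for $j'$, replace one cosine by $\sin(\theta_i-\theta_i^{(j')})$. The resulting function $f$ is the inner product of $W(\theta)^{\otimes k}$ with a unit tensor. Its gradient vanishes at every $\theta^{(j')}$ with $j'\ne j$, since two factors vanish there. At $\theta^{(j)}$ only $\partial_lf$ is nonzero, and $|\partial_lf|\ge(\rho^2/2)^{2J}$. Hence $|\cD(W^{\otimes k})|\ge|\cD f|\ge\rho^{5J}$, and Lemma \ref{lem:isometry} gives \eqref{eq:onto}.

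\medskip\noindent\underline{\em Step III: Reduction to few variables.}
This step is a Lyapunov--Schmidt reduction. Fix $\xi'$ as in Step I, and a $\rho$-net of the torus with $\exp(\cO(L^{1.01}))$ points. Only net points $\bar\theta$ with $|\nabla F'(\bar\theta)|\le\rho^{3/4}$ can be within $\rho$ of a $\delta$-critical point of $F$. Fix one of them, and let $H=\nabla^2F'(\bar\theta)$. Let $E$ be the span of the eigenvectors of $H$ with eigenvalues in $[-1,1]$, let $r=\dim E=\cO(L^{0.8})$, and let $\Pi$ project onto $E^\perp$. None of these depends on $\xi''$.

For $\xi''\in\mathcal C$ and $\bz$ in the complexification of $E$ with $|\bz|\le\sqrt\rho$, consider
\[
\bw\mapsto\bw-(H|_{E^\perp})^{-1}\Pi\,\nabla F(\bar\theta+\bz+\bw)
\]
on the complex ball of radius $\sqrt\rho$ in $E^\perp$. Its values have norm at most $\rho^{3/4}+\Os(\rho)$, and its derivative is $\Os(\sqrt\rho)$. So it has a unique fixed point $\bw(\bz)$, which is holomorphic in $\bz$ and real for real $\bz$. Implicit differentiation gives $\|D\bw\|=\Os(\sqrt\rho)$. As $\xi''$ ranges over $\mathcal C$, both $\bw$ and $D\bw$ vary by $\Os(\omega)$.

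Call $\theta(\bz)=\bar\theta+\bz+\bw(\bz)$ the \emph{lift} of $\bz$, and let $\tilde F(\bz)=F(\theta(\bz))$. At a lift, $\nabla F$ lies in $E$ and equals $\nabla\tilde F(\bz)$. If a real point $\theta=\bar\theta+\bz+\bw$ within $50\rho$ of $\bar\theta$ is $\varepsilon$-critical, the contraction property gives
\begin{equation}\label{eq:lift}
|\theta-\theta(\bz)|\le2\varepsilon,\qquad|\nabla\tilde F(\bz)|=\Os(\varepsilon),\qquad|F(\theta)-\tilde F(\bz)|=\Os(\varepsilon).
\end{equation}

We can now prove (ii). A ball of radius $20\rho$ that contains an $\varepsilon$-critical point lies within $50\rho$ of some such $\bar\theta$. The function $\tilde F$ is $\Os(1)$ on a complex ball of radius $\sqrt\rho$. By Cauchy's estimates, its Taylor polynomial of degree $L$ is within $1/d$ of it in $C^1$ on $\{|\bz|\le50\rho\}$. By \eqref{eq:lift}, each $\varepsilon$-critical value of $F$ on the ball is within $\Os(\varepsilon)$ of an $\Os(\varepsilon)$-critical value of this polynomial. Lemma \ref{lem:sard} bounds their measure by $\Os(\varepsilon)L^{\cO(r)}\le\varepsilon\exp(L^{0.9})$.

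\medskip\noindent\underline{\em Step IV: Excluding valleys.}
Suppose that (i) fails. Then a path of $\delta$-critical points runs from within $\rho$ of some $\bar\theta$ to distance $10\rho$ from it. By \eqref{eq:lift}, it stays within $2\delta$ of the graph of $\bw$, whose slope is $o(1)$. So $r\ge1$, and the projection of the path to $E$ crosses each of the spheres $|\bz|=(1+j/J)\rho$, $j=1,\dots,J$.

Each sphere has a $\delta$-net of at most $2r(3/\delta)^{r-1}$ points. So there are net points $\bz_1,\dots,\bz_J$, one on each sphere, such that
\begin{equation}\label{eq:bad}
\Psi(\xi''):=(\nabla\tilde F(\bz_j))_{j\le J}\ \text{ has norm }\Os(\delta),\quad\text{and the lifts are pairwise spread.}
\end{equation}
The second property follows from Step II.

Fix $\bz_1,\dots,\bz_J$, and bound the probability of \eqref{eq:bad} over $\xi''\in\mathcal C$. Since $\Pi\nabla F=0$ at a lift, the derivative of $\tilde F(\bz)$ in a direction $\bv\in\RR^n$ is $-\omega G_{\bv}(\theta(\bz))$. Hence
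\[
D\Psi\,\bv=-\omega\Big(D\theta(\bz_j)^\top\nabla G_{\bv}(\theta(\bz_j))\Big)_{j\le J}.
\]
Each $D\theta(\bz_j):E\to\RR^L$ has least singular value at least $1$. Take any point of $\mathcal C$ at which \eqref{eq:bad} holds, and let $\mathcal R$ be the row space of $D\Psi$ there. By \eqref{eq:onto}, $\dim\mathcal R=Jr$, and $D\Psi$ stretches vectors of $\mathcal R$ by at least $\omega\lambda$.

Over $\mathcal C$, the matrix $D\Psi$ varies by $\Os(\omega^2)\le\omega\lambda/2$. By convexity, on each translate of $\mathcal R$ the set where \eqref{eq:bad} holds has diameter $\Os(\delta/(\omega\lambda))$. Its Gaussian probability is therefore at most $(\Os(\delta/(\omega\lambda)))^{Jr}$.

Each point $\bz_j$ has $r-1$ degrees of freedom and must satisfy $r$ equations. Summing over $\bz_1,\dots,\bz_J$ gives
\[
\Big(\delta\,\big(\Os(1)/(\omega\lambda)\big)^r\Big)^J=\exp\big(-J(L^{0.98}-\cO(L^{0.9}))\big)\le\exp(-L^{1.03}/2).
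\]
A union bound over the $\exp(\cO(L^{1.01}))$ choices of $\bar\theta$ proves (i). \qed

\subsection{Proof of Lemma \ref{lem:query}}\label{app:query}

Let $\bu=W(\theta^*)$. For every unit vector $\bv$,
\begin{equation}\label{eq:moments}
\EE\langle\bv,\bu\rangle^2=1/d,\qquad\EE\langle\bv,\bu\rangle^4\le(3/8)^L=d^{-\alpha_*}.
\end{equation}
For the second bound, write $\langle\bv,\bu\rangle=X\cos\theta^*_L+Y\sin\theta^*_L$. Its fourth moment is $\frac38\EE(X^2+Y^2)^2\le\frac38(\|X\|_4^2+\|Y\|_4^2)^2$, and we use induction on $L$.

We may assume that there are exactly $Q$ queries $\bv_j$ and that they are orthonormal. Put $b_j=\langle\bv_j,\bu\rangle$ and $a_{ij}=\langle\bv_j,\bx_i\rangle$. In the null model the run is independent of $\bu$, and each new answer is a standard Gaussian vector independent of the past. In particular, $\sum_jb_j^2\le d^{-4/5}$ w.h.p.

Condition on $\bu$, all $|g_i|$, all $\xi_i$, and the internal randomness of the algorithm. These have the same law in the two models, and they determine the labels because $\phi$ is even. Stop the run before any query that would make $\sum_jb_j^2$ exceed $1/2$. Over the queries made, let $s=\sum_jb_j^2$ and $t_i=\sum_jb_ja_{ij}$.

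For fixed queries in the true model, $g_i$ given $(a_{ij})_j$ has law $\cN(t_i,1-s)$. Apply Bayes' rule and average over the sign of $g_i$. The likelihood ratio of the answers, true to null, is then $\prod_i\Lambda_i$, where
\[
\Lambda_i=(1-s)^{-1/2}\exp\left(-\frac{t_i^2+sg_i^2}{2(1-s)}\right)\cosh\left(\frac{g_it_i}{1-s}\right).
\]
The formula also holds for adaptive queries, since each query is determined by the earlier answers. Using $\ln\cosh x\ge x^2/2-x^4/12$ and $s\le1/2$,
\[
\ln\Lambda_i\ge\tfrac12(g_i^2-1)(t_i^2-s)-\cO\big((1+g_i^4)(s^2+t_i^4)\big).
\]
In the null model $t_i^2-s$ is a stopped martingale, so the first term has mean zero. For the second term use $t_i^4\le s^2(\sum_ja_{ij}^2)^2$, bound the stopped sums by the full sums, and average over $\bu$ with \eqref{eq:moments}. The Kullback--Leibler divergence from the null to the true model is thus $\cO(nQ^4d^{-\alpha_*})=o(1)$.

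The event $\mathcal E\cap\{\sum_{j\le Q}b_j^2\le d^{-4/5}\}$ is determined by $\bu$ and the stopped run. By Pinsker's inequality it holds w.h.p.\ in the true model. \qed

\medskip
For Remark \ref{rem:odd}, condition on $g_i$ in place of $|g_i|$. The hyperbolic cosine becomes an exponential, and $\ln\Lambda_i\ge g_it_i-2(t_i^2+sg_i^2)$. The divergence is then $\cO(nQ/d)$. No other part of this appendix uses that $\phi$ is even.

\subsection{Proof of Theorem \ref{thm:small}}

Take $\theta^*$ uniform, and view the iterates in $\RR^L$. The first \emph{anchor} is $\theta^0$. Whenever an iterate is farther than $15\rho$ from the current anchor, it becomes the next anchor.

\medskip\noindent\underline{\em Step I: In the null model there are $d^{o(1)}$ anchors.}
Let $h=\eta/\sqrt n$, so that \eqref{eq:sgd} reads $\theta^{t+1}=\theta^t-h\nabla F(\theta^t)+\text{noise}$. Divide time into blocks of $N=\lceil\delta/h\rceil$ steps, and put $\mu=Nh$. Then $\delta\le\mu\le2L^{-C/2}$.

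For SGD we have $\eta^2N/B\le2d^{-c}$, and for both algorithms $N\tau\le d^{-1/4}$. By Azuma's inequality, w.h.p.\ all partial sums of the noise, in all blocks up to time $d^K$, have norm at most $\nu:=d^{-\min(c/3,1/5)}$.

Consider a block from $\vartheta$ to $\vartheta'$, and let $\bp=\nabla F(\vartheta)$. The Hessian of $F$ is $\Os(1)$. So for large $C$, the block stays within $2\mu|\bp|+2\nu$ of $\vartheta$, and
\[
|\vartheta'-\vartheta+\mu\bp|\le\mu|\bp|/8+2\nu,\qquad |\nabla F|\le\tfrac32|\bp|+\Os(\nu)\ \text{ on }[\vartheta,\vartheta'].
\]
Let $\varepsilon=\sqrt\nu$. If $|\bp|\ge\varepsilon$, these bounds give $F(\vartheta')\le F(\vartheta)-\mu|\bp|^2/2$. If $|\bp|<\varepsilon$, call the block \emph{flat}. Its segment $[\vartheta,\vartheta']$ then consists of $2\varepsilon$-critical points.

Take two consecutive anchors, round their times down to multiples of $N$, and join the block endpoints between them into a polygon. Either $N=1$, or every block has diameter $\Os(\delta)$. In both cases the ends of the polygon are at least $14\rho$ apart, and its flat segments lie within $20\rho$ of the first anchor. By Proposition \ref{prop:valley}(i), the polygon contains a point with $|\nabla F|>\delta$. That block has $|\bp|\ge\delta/2$, so it lowers $F$ by at least $\delta^3/8$.

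Now consider the part of the polygon before this block, or the part after it. If $F$ is higher at its end than at its start, every value in between is crossed upward in some block. That block must be flat, so the value is $2\varepsilon$-critical. By Proposition \ref{prop:valley}(ii), the net rise on each part is at most $2\varepsilon\exp(L^{0.9})=o(\delta^3)$.

So $F$ falls by at least $\delta^3/9$ along each polygon. Since $|F|=\Os(1)$, w.h.p.\ there are at most $\delta^{-4}$ anchors.

\medskip\noindent\underline{\em Step II: Simulation by a query algorithm.}
For an anchor $\bar\theta$, the vectors $\partial_SW(\bar\theta)$ form an orthonormal basis of $\RR^d$. Let $\Pi$ project onto the span of those with $|S|\le r_0:=\lceil L^{0.995}\rceil$. Its rank is at most $(L+1)^{r_0}=d^{o(1)}$.

The squared coefficients of $W(\theta)$ in this basis are the law of a random set that contains each $l$ independently with probability $\sin^2(\theta_l-\bar\theta_l)$. For $\partial_lW(\theta)$, only the $l$-th of these probabilities changes. Hence, for $|\theta-\bar\theta|\le15\rho$,
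\begin{equation}\label{eq:proj}
|(I-\Pi)W(\theta)|,\ \ |(I-\Pi)\partial_lW(\theta)|\ \le\ (15\rho)^{r_0}=\exp(-\Omega(L^{1.005})).
\end{equation}

Define a surrogate run by replacing each $\bx_i$ in \eqref{eq:sgd} with $\Pi\bx_i$, using the current anchor. W.h.p.\ all $|\bx_i|$ and $|y_i|$ are at most $d$. Then, from the same state and minibatch, the two updates differ by at most $d^{\cO(1)}(15\rho)^{r_0}$. Shifting the uniform law on $[-\tau,\tau]^L$ by $\bv$ changes it by at most $\|\bv\|_1/(2\tau)$ in total variation. Since $\tau\ge d^{-K}$, in either model the two runs can be coupled to agree for $d^K$ steps w.h.p.

Halt the surrogate if it needs more than $\delta^{-4}$ anchors. It is now a $Q$-query algorithm with $Q=d^{o(1)}$. By Step I and the coupling, w.h.p.\ it is not halted in the null model. By Lemma \ref{lem:query}, w.h.p.\ it is not halted in the true model either, and $|\Pi W(\theta^*)|\le d^{-2/5}$ for all its anchors. By \eqref{eq:proj}, all its iterates satisfy $|m|\le d^{-2/5}+(15\rho)^{r_0}\le d^{-1/3}$. The coupling in the true model transfers this bound to \eqref{eq:sgd}. \qed

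\section{ReLU Networks: Proof of Theorem \ref{thm:relu}}\label{app:relu}

Constants in this section depend only on $s$, $\epsilon$, and $\sigma$. Let $\pi=\cN(0,I_p)$.

\medskip\noindent\underline{\em Step I: A cube of accurate networks.}
By compactness and universal approximation, there is a finite family of two-layer ReLU networks on $\RR^s$ that contains, for every admissible $g$, a member $\tilde g$ within $\sqrt\epsilon/4$ of $g$ on $[0,1]^s$. Fix a large integer $Q$ and a small $a\le1/7$.

Use one channel for each pair $(j,q)$ with $j\le s$ and $q\le Q$. As in \cite[Lemma 4.2]{WW23}, in layer $l$ this channel reads the filter position given by the $l$-th binary digit of $i_j-1$. In layer $1$ it applies $x\mapsto(Qx-q+1)_+$. In layers $2,\dots,L-1$ it applies $z\mapsto(1-2z)_+$ to its own previous value. All other parameters of these layers are zero.

Suppose that every preactivation is perturbed by at most $a$. Activations remain at most $Q+1$ in layer $1$, and at most $1+a$ in layers $2,\dots,L-1$. Call a value \emph{low} if it is at most $a$, and \emph{high} if it is at least $1-3a$. In layer $1$, the selected value is low if $x_{i_j}\le(q-1)/Q$ and high if $x_{i_j}\ge q/Q$. Each later layer sends low values to high ones and high values to zero.

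So in layer $L-1$, for all but one $q$, the selected value is within $3a$ of the bit $\mathbf 1\{x_{i_j}\ge q/Q\}$, or of its complement, according to the parity of $L$. An affine function of these values recovers $x_{i_j}$ within $3a+3/Q$. Let layer $L$ and the output layer apply $\tilde g$ to these estimates.

Changing every parameter by at most $b$ perturbs each preactivation by at most $b(2C(Q+1)+1)$, relative to the original affine map at the actual inputs. Choose the constants $Q$, $a$, $C$, and $b$ in that order. We obtain a cube $\mathcal K$ of side $2b$, with bounded center coordinates, on which $\|\bar h_\theta-h^*\|_\infty^2\le\epsilon/4$. Thus $\ln(1/\pi(\mathcal K))=\cO(L)$.

\medskip\noindent\underline{\em Step II: The Gibbs measure generalizes.}
Let $\mu\propto e^{-\beta\hL}\pi$, and let $\nu$ be $\pi$ conditioned on $\mathcal K$. Put $\mathcal R(\theta)=\|\bar h_\theta-h^*\|_{L^2(P)}^2$ and $D(\theta)=(\hE-\EE)(\bar h_\theta^2-2y\bar h_\theta)$. Then $\hL=\mathcal R+D$ up to a term that does not depend on $\theta$. Each $D(\theta)$ is centered and sub-Gaussian with variance proxy $\cO(1/n)$. The Gibbs variational principle gives both
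\begin{align*}
\beta\,\EE_\mu(\mathcal R+D)+\operatorname{KL}(\mu\|\pi)&\le\beta\,\EE_\nu(\mathcal R+D)+\operatorname{KL}(\nu\|\pi),\\
-\beta\,\EE_\mu D-\operatorname{KL}(\mu\|\pi)&\le\ln\EE_\pi e^{-\beta D}.
\end{align*}
Add these and average over the training set:
\[
\EE\,\EE_\mu\mathcal R\le\epsilon/4+\cO(L/\beta)+\cO(\beta/n).
\]
This is at most $\epsilon/2$ for suitable $A_2$ and $A_1$. Since $\mathcal R\le4$, it remains to show that for most training sets the law of $\theta^T$ is within $o(1)$ of $\mu$ in total variation.

\medskip\noindent\underline{\em Step III: Mixing.}
W.h.p.\ $\hE y^2=\cO(1)$, so that $0\le\beta\hL\le A\ln d$ for a constant $A\ge1$. Let $\mathcal B$ be the ball of radius $M\sqrt L$, where $M\ge2$ is chosen last. Let $U$ be $\beta\hL$ times a smooth cutoff that equals $1$ on $\mathcal B$ and $0$ outside $2\mathcal B$. Consider
\[
d\vartheta_t=-(\nabla U(\vartheta_t)+\vartheta_t)\,dt+\sqrt2\,dB_t,\qquad\vartheta_0\sim\pi .
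\]
The stationary law $\mu_U\propto e^{-U}\pi$ has density between $d^{-A}$ and $d^A$ with respect to $\pi$. So the law of $\vartheta_t$ is at most $d^{2A}\pi$ at all times. By the Holley--Stroock perturbation principle \cite{HS87}, $\mu_U$ has Poincar\'e constant at most $e^{\sup U-\inf U}\le d^A$. Hence $\vartheta_t$ is within $o(1)$ of $\mu_U$ for $t\ge d^{2A}$. Take $T=\lceil d^{2A}/\eta\rceil$.

\medskip\noindent\underline{\em Step IV: Discretization.}
Let $\theta_{(l)}$ denote the parameters of layer $l$. On $3\mathcal B$, the inequality of arithmetic and geometric means gives $\prod_l(1+\|\theta_{(l)}\|_1)\le M^{\cO(L)}$. So all preactivations and outputs are $M^{\cO(L)}$-Lipschitz there. On each region where the ReLU and clipping patterns are constant, the first two derivatives of $U$ are bounded by $M^{\cO(L)}$.

There are $\cO(nd)$ preactivations and outputs on the training set. Under $\pi$, each is a standard Gaussian bias plus an independent term. So the probability that one of them is within $u$ of a kink is $\cO(ndu)$.Let $t'$ be $t$ rounded down to a multiple of $\eta$. Then $\EE|\vartheta_t-\vartheta_{t'}|^2\le M^{\cO(L)}\eta$. Except with probability $M^{\cO(L)}\eta^{1/3}$, the segment $[\vartheta_{t'},\vartheta_t]$ has length at most $\eta^{1/3}$ and $U$ is smooth along it. The drifts at times $t$ and $t'$ thus differ by at most $M^{\cO(L)}\eta^{1/3}$ in mean square. By Girsanov's theorem, the Kullback--Leibler divergence from the diffusion to its Euler scheme over $T$ steps is at most $T\eta\,M^{\cO(L)}\eta^{1/3}$. This is $o(1)$ for $\eta=M^{-c'L}$, with a constant $c'$ that does not depend on $M$.

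Finally, $\pi(\mathcal B^c)\le2^{p/2}e^{-M^2L/4}$. For a large constant $M$, we therefore have $(T+1)d^{2A}\pi(\mathcal B^c)=o(1)$. Then w.h.p.\ the Euler scheme stays in $\mathcal B$, where it coincides with \eqref{eq:langevin}, and $\mu_U$ is within $o(1)$ of $\mu$. Both $1/\eta$ and $T$ are fixed powers of $d$, up to rounding. \qed

\end{document}
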